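\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rand}{\mathrm{Rand}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\lab}{\mathrm{lab}}

\title{Multiwinner Elections in Euclidean Space:\\ Approximation Schemes in the Plane,\\ Tight Hardness in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of a committee of $k$ out of $m$ candidates when voters and candidates are points in $\R^d$ and each voter ranks the candidates by distance, without ties. We show that approximability changes abruptly between $d=2$ and $d=3$.
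In the plane, we give a polynomial-time approximation scheme for maximizing total satisfaction under every ordered weighted average (OWA) rule with non-increasing weights, including Proportional Approval Voting (PAV). We also give one for every monotone rule in which a voter cares only about a constant number of her favorite committee members.
In three dimensions, when each voter has her own approval radius, every concave Thiele rule has the same approximation threshold as on unrestricted elections: for instance, $1-1/e$ for Chamberlin-Courant and $0.7965\ldots$ for PAV.
The average $1$-Borda score splits in the same way. In the plane it can be minimized within an additive $\eps m/k$, while in $\R^3$ it is NP-hard to improve on a random committee by a constant factor, even when some committee gives every voter rank at most $\eps m/k$.
The hardness results come from a lifting theorem, which simulates any constant number of top positions of an arbitrary election in $\R^3$.
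\end{abstract}

\section{Introduction}

In a multiwinner election, a set $V$ of $n$ voters ranks a set $\C$ of $m$ candidates, and a committee of $k$ candidates has to be chosen. Many standard rules let each voter score a committee by the positions of its members in her list, and then add up the scores. Under the Chamberlin-Courant rule only her favorite member counts, and under $r$-Borda her $r$ favorite members count. Under an \emph{OWA rule} her $j$-th favorite member counts with weight $w_j$. For unrestricted preferences, many of these rules are hard even to approximate well.

It is therefore natural to ask which structure in the preferences makes the problem easier. The classical structure is spatial: voters and candidates are points in $\R^d$, and closer candidates are preferred. On a line this leads to exact algorithms, but higher dimensions are much less well understood~\cite{ELP17}. Sonar, Suri and Xue~\cite{SSX22} studied the minimax Chamberlin-Courant rule in this setting. They showed that it is hard to approximate for $d\ge2$, and that in the plane $(1+\eps)k$ seats suffice to match the best committee of size $k$. They asked for the approximability of the utilitarian Chamberlin-Courant rule and of general OWA rules in Euclidean elections.

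We show that the answer depends on the dimension in a simple way. In the plane, all OWA rules with non-increasing weights have approximation schemes. In three dimensions, the worst-case barriers of unrestricted elections are already present, with the same constants. This happens although $m$ points in $\R^3$ give rise to only polynomially many of the $m!$ rankings.

\medskip
\noindent{\bf Remark:}
We require that no voter is equidistant from two candidates. Some such condition is necessary. If voters could break ties arbitrarily, then every election would be planar, with the candidates on a circle and all voters at its center. Our algorithms never use the coordinates, and our hardness results hold even when the coordinates are given.

\subsection{Our Results}

Throughout, $\eps>0$ is an arbitrarily small constant. Section~\ref{sec:prelim} has the formal definitions.

\begin{enumerate}
\item We prove a \emph{lifting theorem} (Theorem~\ref{thm:lift}). For constant $\ell$, any election can be turned in polynomial time into a three-dimensional election made of copies of its voters and candidates. As seen from the top $\ell$ positions of the voters, every old committee is reproduced exactly. Conversely, every new committee behaves, up to error $\eps$, like a lottery over old committees with the same expected fraction of the candidates.

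\item We determine the approximation threshold of every concave Thiele rule in every dimension $d\ge3$, for voters with individual approval radii. It equals the threshold for unrestricted elections (Theorem~\ref{thm:thiele}). For the $1$-Borda score in $\R^3$, it is NP-hard to tell whether some committee gives \emph{every} voter rank at most $\eps m/k$, or all committees have \emph{average} rank at least $(1-\eps)m/k$ (Theorem~\ref{thm:borda}). A random committee achieves $(m+1)/(k+1)$, so the second bound is best possible.

\item In the plane, we consider any monotone rule in which a voter cares only about her $r$ favorite members, for constant $r$. No concavity is assumed. Local search finds a committee of size $k$ that is at least as good as every committee of size $(1-\eps)k$, and it is a polynomial-time approximation scheme (PTAS) for nonnegative satisfaction (Theorem~\ref{thm:depth}). In particular, $(1+\eps)k$ seats suffice to match the optimal utilitarian or minimax $r$-Borda score. With exactly $k$ seats, the average $r$-Borda score can be minimized within an additive $\eps m/k$ (Corollary~\ref{cor:borda}).

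\item In the plane, we give a PTAS for maximizing satisfaction under all OWA rules with non-increasing weights, with no bound on the number of members that count (Theorem~\ref{thm:owa}). This covers PAV and all other concave Thiele rules.
\end{enumerate}

\section{Related Work}

OWA rules were introduced by Skowron, Faliszewski and Lang~\cite{SFL16}, who gave a $(1-1/e)$-approximation for non-increasing weights. For single-peaked elections, and hence for $d=1$, these rules can be computed exactly~\cite{Pet18}. In the plane, approval-based rules such as PAV are NP-hard~\cite{GBSF21}. For unrestricted elections, tight thresholds are known for Chamberlin-Courant~\cite{Fei98}, multi-coverage~\cite{BFGG20}, PAV~\cite{DMMS20} and general sublinear concave scores~\cite{BFF21}. Munagala, Shen and Wang~\cite{MSW21} showed that a random committee cannot be beaten for the $1$-Borda score. The unrestricted instances to which we apply our lifting theorem are adapted from these papers.

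Geometric local search with planar separators is due to Mustafa and Ray~\cite{MR10} and to Chan and Har-Peled~\cite{CH12}. Chaplick, De, Ravsky and Spoerhase~\cite{CDRS18} made the swaps size-preserving and obtained a PTAS for maximum coverage, which includes approval Chamberlin-Courant in the plane. Raman and Ray~\cite{RR20} treat multi-cover, with a PTAS for bounded demands. To our knowledge, no PTAS was known for PAV or for general OWA rules in the plane.

On the hardness side, Bhore, Chan and Manurangsi~\cite{BCM26} ask when geometry allows one to beat $1-1/e$ for maximum coverage. They rule this out for boxes in a dimension that grows as $\eps\to0$, but list only APX-hardness for planar rectangles and other low-dimensional objects. Corollary~\ref{cor:rect} closes the gap for rectangles. Elbassioni, Gajjala and Ray~\cite{EGR26} prove inapproximability results for minimum stabbing and for hitting halfspaces in $\R^6$.

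Our construction starts from the dyadic set system of Pach and Tardos~\cite{PT13}. Cao, Xiao and Zhao~\cite{CXZ26} recently realized it by balls in $\R^3$ to bound the size of $\eps$-nets, and Lemma~\ref{lem:windows} is a variant of their realization. We also use the dense model argument of~\cite{GT08,Gow10,RTTV08} and averaging at a random scale, as in~\cite{Dru13}. The new step is a labeling under which this one fixed set system simulates an arbitrary election.

\section{Preliminaries}\label{sec:prelim}

An election $E=(\C,V)$ is \emph{$d$-Euclidean} if its voters and candidates can be placed in $\R^d$ so that every voter ranks the candidates by strictly increasing distance. Several voters may share a location. We write $\sigma_v(c)$ for the rank of $c$ in the list of $v$, and $D_{v,s}$ for the set of her top $s$ candidates, which we call a \emph{prefix}. For a committee $T\subseteq\C$, let $\sigma_v^j(T)$ be the rank of her $j$-th favorite member of $T$, with $\sigma^j_v(T)=m+1$ if $|T|<j$.

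The \emph{$r$-Borda score} of $v$ is $\sum_{j\le r}\sigma^j_v(T)$, and it is to be minimized. For a uniformly random committee of size $k$, its expectation is at most
\[
\Rand_r(k)=\frac{r(r+1)}2\cdot\frac{m+1}{k+1},
\]
with equality if $r\le k$.

All other objectives are to be maximized. A \emph{rule of depth $r$} has the objective
\[
F(T)=\sum_{v\in V}f_v\big(\sigma_v^1(T),\dots,\sigma_v^r(T)\big),
\]
where each $f_v$ is non-increasing in every argument and is given as a table of rationals. The negated total $r$-Borda score is an example.

An \emph{OWA rule with non-increasing weights} is given by rational weights $w_1\ge\dots\ge w_m\ge0$ and rational utilities $u_v(1)\ge\dots\ge u_v(m)\ge0$. Put $w_{m+1}=u_v(m+1)=0$. The objective is
\begin{equation}\label{eq:owa}
F(T)=\sum_{v}\sum_{j}w_j\,u_v(\sigma_v^j(T))
=\sum_{v}\sum_{r,s=1}^m(w_r-w_{r+1})\big(u_v(s)-u_v(s+1)\big)\min(r,|T\cap D_{v,s}|).
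\end{equation}

A \emph{concave Thiele rule} is the case of $0/1$ utilities and a fixed sequence $1=w_1\ge w_2\ge\dots\ge0$. Each voter approves a prefix, which in a Euclidean election means the candidates within her own radius. She gets $\varphi(i)=w_1+\dots+w_i$ from $i$ approved members. Approval Chamberlin-Courant has $\varphi(i)=\min(1,i)$, and PAV has $w_j=1/j$. Let $\Poi(\mu)$ denote a Poisson variable of mean $\mu$, and let
\[
\alpha_\varphi=\inf_{r\in\{1,2,\dots\}}\frac{\E\,\varphi(\Poi(r))}{\varphi(r)}.
\]
There is a polynomial-time $\alpha_\varphi$-approximation for unrestricted elections~\cite{BFF21}. This ratio is $1-1/e$ for Chamberlin-Courant and $0.7965\ldots$ for PAV.

\section{Hardness Results}\label{sec:hard}

We first build a fixed configuration in $\R^3$, then use it to simulate an arbitrary election, and finally apply the simulation to hard unrestricted instances. All results of this section carry over to $d>3$ by adding zero coordinates.

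\subsection{A Configuration in Three Dimensions}

Let $L$ be a constant and let $Q\ge2$. For a pair of strings $x,y\in[Q]^L$ and a \emph{level} $i\in[L]$, the \emph{$i$-th window} of $(x,y)$ is the tuple
\[
\omega_i(x,y)=(i;\ x_1,\dots,x_i;\ y_i,\dots,y_L).
\]
Different pairs can have windows in common. Note that the $i$-th window is the only one that contains both $x_i$ and $y_i$. Earlier windows contain only $y_i$, and later windows contain only $x_i$.

\begin{lemma}\label{lem:windows}
In time polynomial in $Q$, one can assign rational points of $\R^3$ to all windows and all pairs $(x,y)$ with the following property. The $L$ windows nearest to $(x,y)$ are $\omega_1(x,y),\dots,\omega_L(x,y)$, in this order, and no two windows are equidistant from $(x,y)$.
\end{lemma}

\begin{proof}
Following~\cite{CXZ26}, we encode $x$ additively and $y$ multiplicatively, and place the windows on a parabolic cylinder. Set $a_1=1$, and for $i=1,\dots,L$ define
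\[
B_i=\prod_{j<i}b_j^{Q},\qquad \kappa_i=\frac{a_i^2}{8},\qquad a_{i+1}=\frac{\kappa_i}{4QB_i},\qquad b_i=\frac{2B_i}{a_{i+1}^2}.
\]
Since $L$ is constant, these numbers have polynomially many bits. We have $b_i\ge1$ and $a_{i+1}\le a_i/(32Q)$, so $\sum_{j>i}Qa_j\le2Qa_{i+1}\le a_i/2$.

For a pair $(x,y)$ and an arbitrary window $\omega=(i;x'_1,\dots,x'_i;y'_i,\dots,y'_L)$, put
\[
s_x=\sum_{j\le L}x_ja_j+a_{L+1},\qquad t_y=\prod_{j\le L}b_j^{y_j},\qquad
s_\omega=\sum_{j\le i}x'_ja_j,\qquad t_\omega=\kappa_i\prod_{j\ge i}b_j^{y'_j}.
\]
Let $\Delta=s_x-s_\omega$, $h=t_\omega/t_y$ and $\Psi=\Delta^2+h^2-2h$. If $x'$ agrees with $x$, then $a_{i+1}\le\Delta\le2Qa_{i+1}$. Otherwise the first disagreement gives $|\Delta|\ge a_i/2$. In both cases $|\Delta|\ge a_{i+1}$. If $y'$ agrees with $y$, then $\kappa_i/B_i\le h\le\kappa_i$.

Suppose that $\omega=\omega_i(x,y)$. Then $0<\Delta\le\kappa_i/(2B_i)\le h/2$ and $h\le1/8$, so $-2h<\Psi<-h$. Hence $-2\kappa_i<\Psi<-\kappa_i/B_i$. Since $2\kappa_{i+1}<\kappa_i/B_i$, the values of $\Psi$ on the windows of $(x,y)$ are negative and strictly increase with the level.

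Suppose that $\omega\ne\omega_i(x,y)$. We claim that $\Psi\ge0$. If $y'$ agrees with $y$, then $x'$ disagrees with $x$, and $\Delta^2\ge a_i^2/4=2\kappa_i\ge2h$. Otherwise let $j\ge i$ be the last index with $y'_j\ne y_j$. If $y'_j>y_j$, then $h\ge\kappa_ib_j/B_j=2\kappa_i/a_{j+1}^2\ge2$. If $y'_j<y_j$, then $2h\le2\kappa_iB_j/b_j\le a_{i+1}^2\le\Delta^2$. The claim follows in each case.

Now place $\omega$ at $(\lambda s_\omega,\ \lambda t_\omega,\ \lambda^2t_\omega^2)$ and $(x,y)$ at $\big(\lambda s_x,\ \lambda/t_y,\ (1-t_y^{-2})/2\big)$. Their squared distance is
\[
\lambda^2\Psi+\lambda^4t_\omega^4+(\text{a term that does not depend on }\omega).
\]
For a small enough $\lambda>0$ of polynomial bit length, all strict inequalities between values of $\Psi$ therefore hold between the distances as well. In particular, distinct windows get distinct points. Finally, translate the points of all pairs $(x,y)$ by $(\tau,\tau^2,\tau^3)$. Each difference of squared distances to two windows is then a nonzero polynomial in $\tau$ of degree at most three. A small enough $\tau>0$ of polynomial bit length removes all ties and keeps all strict inequalities.
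\end{proof}

\subsection{Lifting an Arbitrary Election}

The \emph{$\ell$-pattern} of a committee $T$ for a voter $v$ is the vector in $\{0,1\}^\ell$ that records which of her top $\ell$ candidates belong to $T$.

\begin{theorem}\label{thm:lift}
Fix $\ell\ge2$ and $\eps>0$. Given any election $E=(\C,V)$ with $m\ge\ell$, one can construct in deterministic polynomial time a $3$-Euclidean election $E'=(\C',V')$, together with its embedding, such that the following hold.
\begin{enumerate}
\item[(i)] $\C'$ consists of the same number $N$ of copies of each candidate of $E$, and $V'$ consists of equally many copies of each voter of $E$.
\item[(ii)] For $j\le\ell$, the $j$-th candidate of each copy of $v$ is a copy of the $j$-th candidate of $v$.
\item[(iii)] For every $T'\subseteq\C'$ there is a random set $T\subseteq\C$ with $\E|T|=|T'|/N$ and the following property. For every $v\in V$, the $\ell$-pattern of $T'$ for a uniformly random copy of $v$ is within total variation distance $\eps$ of the $\ell$-pattern of $T$ for $v$.
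\end{enumerate}
\end{theorem}

By (ii), taking all copies of the members of a committee of $E$ reproduces its patterns exactly. Part (iii) says that $E'$ offers essentially nothing beyond lotteries over such committees.

We will write a candidate of $E$ into the two digits $x_i,y_i$, so that the $i$-th window determines this candidate while the other windows learn almost nothing about it. Let $p$ be a prime and let $\Omega=\F_p^4$. For $a,b\in\Omega$ and $c\in\F_p$, define
\[
\lab(a,b)=a_0+b_0+a_1b_1+a_2b_2+a_3b_3,\qquad \nu_c(a,b)=p\cdot\mathbf 1[\lab(a,b)=c].
\]
All labels are equally frequent, so $\E\nu_c=1$ under the uniform distribution on $\Omega^2$. A \emph{test} is a function $\theta(a,b)=\theta_1(a)\theta_2(b)$ with $\theta_1,\theta_2:\Omega\to[-1,1]$. Every test satisfies
\begin{equation}\label{eq:disc}
|\E[(\nu_c-1)\theta]|\le p^{-1/2}.
\end{equation}
Indeed, $\nu_c-1$ is the sum of $\chi(\lab-c)$ over the $p-1$ nontrivial additive characters $\chi$ of $\F_p$. The $p^3\times p^3$ matrix with entries $\chi(a_1b_1+a_2b_2+a_3b_3)$ has orthogonal rows, and hence norm $p^{3/2}$. So each character contributes at most $p^{-3/2}$.

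The next lemma is a dense model theorem, and its proof is that of~\cite{Gow10,RTTV08}.

\begin{lemma}\label{lem:dense}
For every $\gamma>0$ there is $p_0\ge9/\gamma^2$ such that the following holds for all primes $p\ge p_0$. For every $c\in\F_p$ and $f:\Omega^2\to\{0,1\}$, there is $g:\Omega^2\to[0,1]$ with $\E g=\E[\nu_cf]$ such that all tests $\theta$ satisfy
\[
|\E[(\nu_cf-g)\theta]|\le\gamma\qquad\text{and}\qquad|\E[(\nu_c(1-f)-(1-g))\theta]|\le\gamma .
\]
\end{lemma}

\begin{proof}
The convex hull $\mathcal K$ of the tests is closed under negation and multiplication, and its members satisfy~\eqref{eq:disc}. Choose a polynomial $q$ that is within $\gamma/9$ of $t_+=\max(t,0)$ on $[-1,1]$. If $p$ is large in terms of the coefficients of $q$, then every $\theta\in\mathcal K$ satisfies
\[
\E[\nu_cf\theta]\le\E[\nu_c\theta_+]\le\E[\nu_cq(\theta)]+\gamma/9\le\E[q(\theta)]+2\gamma/9\le\E[\theta_+]+\gamma/3 .
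\]
Now $\E[\theta_+]$ is the maximum of $\E[g\theta]$ over all $g:\Omega^2\to[0,1]$. By the minimax theorem, a single $g$ satisfies $\E[(\nu_cf-g)\theta]\le\gamma/3$ for all $\theta\in\mathcal K$. Taking $\theta=\pm1$ shows that the means of $g$ and $\nu_cf$ differ by at most $\gamma/3$. We make them equal by mixing $g$ with the constant $0$ or $1$, which moves $g$ by at most $\gamma/3$ in $L^1$. The first inequality now holds with $2\gamma/3$, and the second follows from it and~\eqref{eq:disc}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $K=\lceil4\ell^3/\eps^2\rceil$, $L=\ell^K$ and $\gamma=\eps/(2^{\ell+1}L)$. Let $p$ be the least prime exceeding $m$ and the constant $p_0$ of Lemma~\ref{lem:dense}. Identify $\C$ with $\{1,\dots,m\}\subset\F_p$, and $\Omega$ with $[Q]$, where $Q=p^4$. We use the points of Lemma~\ref{lem:windows}.

\medskip\noindent\textbf{Candidates.}
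The \emph{label} of a window of level $i$ is $\lab(x_i,y_i)$. A window with label $c\in\C$ becomes a copy of $c$. All other windows, including those with label $0$, are discarded. Each candidate has $Q^{L+1}/p$ copies on each level.

\medskip\noindent\textbf{Voters.}
View the levels, from left to right, as the leaves of a complete $\ell$-ary tree of depth $K$. A \emph{seed} is drawn as follows. Choose a uniform depth in $\{0,\dots,K-1\}$ and a uniform node $u$ of that depth. Then, independently for each $j\le\ell$, choose a uniform leaf $i_j$ below the $j$-th child $u_j$ of $u$. Thus $i_1<\dots<i_\ell$. By repeating outcomes, we regard the seed as uniform on a set of constant size.

Let $v$ be a voter whose list begins with $c_1,\dots,c_\ell$. For each seed, we put a copy of $v$ at every pair $(x,y)$ whose windows have label $c_j$ on level $i_j$, for all $j\le\ell$, and label $0$ on all other levels. There are $Q^{2L}/p^L$ such pairs per seed. The construction has polynomial size, part (i) holds, and part (ii) follows from Lemma~\ref{lem:windows}.

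\medskip\noindent\textbf{The lottery.}
Fix $T'\subseteq\C'$. Let $f_i(x,y)$ be the indicator of $\omega_i(x,y)\in T'$. Take $c\in\C$ and a level $i$. For each value of $(x_1,\dots,x_{i-1},y_{i+1},\dots,y_L)$, apply Lemma~\ref{lem:dense} to $c$ and to $f_i$ as a function of $(x_i,y_i)$. Together these applications define a function $g_{c,i}(x,y)\in[0,1]$ that depends only on $\omega_i(x,y)$. Its mean is the fraction of the level-$i$ copies of $c$ that lie in $T'$.

For a node $u$, let $M_c(u)$ be the average of $g_{c,i}(x,y)$ over the leaves $i$ below $u$. To draw $T$, choose $(x,y)$ uniformly among \emph{all} pairs, choose $u$ as in a seed, and include each $c\in\C$ independently with probability $M_c(u)$. A uniform leaf below $u$ is a uniform level. So $\Pr[c\in T]$ is the fraction of the copies of $c$ that lie in $T'$, and $\E|T|=|T'|/N$.

\medskip\noindent\textbf{Removing the labels.}
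Fix a voter $v$ as above, a seed, and a pattern $\xi\in\{0,1\}^\ell$. Write $f^{[1]}=f$ and $f^{[0]}=1-f$. For each level $i$, define two functions of $(x,y)$:
\[
(\Phi_i,\tilde\Phi_i)=
\begin{cases}
\big(\nu_{c_j}(x_i,y_i)\,f_i^{[\xi_j]},\ \ g_{c_j,i}^{[\xi_j]}\big)&\text{if } i=i_j,\\[2pt]
\big(\nu_0(x_i,y_i),\ \ 1\big)&\text{if } i\notin\{i_1,\dots,i_\ell\}.
\end{cases}
\]
Among the copies of $v$ with this seed, the fraction with pattern $\xi$ is $\E\prod_i\Phi_i$, where $(x,y)$ is uniform.

Replace $\Phi_i$ by $\tilde\Phi_i$, one level at a time. To bound the change at level $i$, fix $(x_{i'},y_{i'})$ for all $i'\ne i$. The remaining $\nu$-factors of the other levels become constants. What is left of the factor of a level $i'<i$ is a $[0,1]$-valued function of $y_i$ alone. For $i'>i$ it is such a function of $x_i$ alone. The product of these functions is a test. By Lemma~\ref{lem:dense} or~\eqref{eq:disc}, the conditional expectation changes by at most $\gamma$ times the product of the constants. That product has mean $1$, since its factors depend on disjoint sets of digits. Hence
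\[
\Big|\E\prod_i\Phi_i-\E\prod_i\tilde\Phi_i\Big|\le L\gamma .
\]
Sum this over $\xi$ and average over the seed, recalling that $i_1,\dots,i_\ell$ are independent given $u$. We find that the pattern of $T'$ for a random copy of $v$ is within distance $2^\ell L\gamma=\eps/2$ of the following distribution: draw $(x,y)$ and $u$ as in the lottery, and output independent bits with means $M_{c_1}(u_1),\dots,M_{c_\ell}(u_\ell)$.

\medskip\noindent\textbf{Removing the levels.}
The pattern of $T$ for $v$ has the same description, with means $M_{c_1}(u),\dots,M_{c_\ell}(u)$. Fix $(x,y)$ and $c$. Along a random root-to-leaf path, $M_c$ is a martingale with values in $[0,1]$, so its $K$ expected squared increments sum to at most $1$. The path moves to the $j$-th child with probability $1/\ell$. Therefore $\E(M_c(u_j)-M_c(u))^2\le\ell/K$. The two distributions are thus within distance
\[
\sum_{j\le\ell}\E|M_{c_j}(u_j)-M_{c_j}(u)|\le\ell\sqrt{\ell/K}\le\eps/2 ,
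\]
which proves (iii).
\end{proof}

\subsection{Thiele Rules}

To apply Theorem~\ref{thm:lift}, we need hard instances that have short ballots and remain hard against lotteries. Their soundness must therefore cover committees of all sizes. The reduction of~\cite{Fei98,BFGG20,DMMS20,BFF21} has these properties, and Appendix~\ref{app:source} proves the form that we need. Write $P_t(\mu)=\E\min(t,\Poi(\mu))$. This function is concave, since its derivative is $\Pr[\Poi(\mu)<t]$.

\begin{lemma}\label{lem:source}
For all integers $r,s\ge1$ and every $\zeta>0$, there are integers $A$ and $\ell_0\ge2$ for which the following problem is NP-hard. The input is an integer $k$ and an election with $Ak\ge\ell_0$ candidates. Each voter $v$ approves a set $A_v$ of at most $\ell_0$ candidates, and each candidate is approved by exactly an $r/k$ fraction of the voters. One has to distinguish two cases.
\begin{itemize}
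\item \emph{Yes:} some committee $T$ of size $k$ has $|T\cap A_v|=r$ for every voter $v$.
\item \emph{No:} for all $\beta\ge0$, every set $T$ of $\beta k$ candidates satisfies
\[
\E_v\min(t,|T\cap A_v|)\le P_t(r\beta)+\zeta(1+\beta)\qquad\text{for } t=1,\dots,s.
\]
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:thiele}
For every concave Thiele rule $\varphi$ and every $\eps>0$, it is NP-hard to approximate the optimal score within a factor $\alpha_\varphi+\eps$ in $3$-Euclidean elections with individual approval radii.
\end{theorem}

\begin{proof}
Choose $r$ with $\E\varphi(\Poi(r))\le(\alpha_\varphi+\eps/4)\varphi(r)$, and $s$ with $\E(\Poi(r)-s)_+\le\eps/4$. The function
\[
\varphi_s(i)=\sum_{t<s}(w_t-w_{t+1})\min(t,i)+w_s\,i
\]
satisfies $\varphi(i)\le\varphi_s(i)\le\varphi(i)+(i-s)_+$. Take an instance of Lemma~\ref{lem:source} with $\zeta=\eps/16$, and let each voter rank her approved candidates first. Apply Theorem~\ref{thm:lift} with $\ell=\ell_0$ and error $\eps/(8\ell_0)$. Each copy of $v$ approves her top $|A_v|$ candidates, and the committee size is $Nk$.

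In the Yes case, taking all copies of the members of $T$ gives every voter the score $\varphi(r)$.

In the No case, let $|T'|=Nk$ and let $T$ be its lottery, so that $\beta=|T|/k$ has mean $1$. For each outcome $T$ we have $\E_v|T\cap A_v|=r\beta$, which handles the linear term of $\varphi_s$. The coefficients of the other terms sum to at most $1$. By the No condition and Jensen's inequality,
\[
\E_T\,\E_v\,\varphi_s(|T\cap A_v|)\le\E\varphi_s(\Poi(r))+2\zeta .
\]
A voter's score lies in $[0,\ell_0]$ and is determined by her pattern. So the average score of $T'$ is at most $(\alpha_\varphi+\eps/4)\varphi(r)+\eps/4+\eps/8+\eps/8$. Since $\varphi(r)\ge1$, this is less than $(\alpha_\varphi+\eps)\varphi(r)$.
\end{proof}

The algorithm of~\cite{BFF21} matches this bound for every $\varphi$. The Chamberlin-Courant case also shows that the ratio $1-1/e$ of~\cite{SFL16} for the class of OWA rules with non-increasing weights is optimal in $\R^3$. The same proof has a consequence outside voting.

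\begin{corollary}\label{cor:rect}
Given points and axis-parallel rectangles in the plane, it is NP-hard to approximate within $1-1/e+\eps$ the largest number of points covered by $k$ of the rectangles.
\end{corollary}

\begin{proof}
Repeat the last proof for $\varphi(i)=\min(1,i)$. When creating the copies of $v$, require label $0$ also on the levels $i_j$ with $j>|A_v|$. The analysis of the first $|A_v|$ positions is unchanged, and a voter at $(x,y)$ now approves exactly those windows of $(x,y)$ that were not discarded. Order the strings $x$ lexicographically from the first digit, and the strings $y$ lexicographically from the last digit. In the resulting grid, the pairs with a given window form a rectangle. Represent each voter by a point in her grid cell.
\end{proof}

\subsection{The $1$-Borda Rule}

The next reduction uses the order of the top positions. As in~\cite{MSW21}, we let a coverage instance be followed by dummy candidates in random order.

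\begin{theorem}\label{thm:borda}
For every $\eps\in(0,1/2)$, given a $3$-Euclidean election with $m$ candidates and an integer $k$, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item some committee of size $k$ has $1$-Borda score at most $\eps m/k$ for every voter;
\item every committee of size $k$ has average $1$-Borda score at least $(1-\eps)m/k$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose an integer $\Lambda$ with $(\Lambda+1)e^{-\Lambda}\le\eps/4$, and let $\zeta=\eps/(12\Lambda)$. Take an instance of Lemma~\ref{lem:source} with $r=s=1$. Fix an integer $M\ge\max(8\Lambda,4A,\ell_0)/\eps$ and put $\ell=\Lambda M$. We may assume $k\ge\ell^2$, since otherwise the instance can be solved by enumeration.

Add $Mk$ dummy candidates. Replace each voter $v$ by one voter for each sequence of $\ell$ distinct dummies. This voter ranks $A_v$ first, then the sequence, and then everything else. Apply Theorem~\ref{thm:lift} with this $\ell$ and error $\zeta$, and ask for $Nk$ seats. The ratio of candidates to seats is $A+M$. In the Yes case, some committee gives every voter rank at most $\ell_0\le\eps M$.

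Consider the No case. Let $T$ consist of $\beta k$ original candidates and $\gamma k$ dummies, and let $0\le t<\ell$. A random voter has no approved member in $T$ with probability at least $e^{-\beta}-\zeta(1+\beta)$. Independently, her first $t$ dummies miss $T$ with probability at least
\[
(1-\gamma/M)^t-\frac{\ell^2}{Mk}\ \ge\ e^{-\gamma t/M}-\frac{\gamma+1}{M}.
\]
The left side comes from comparison with sampling with replacement. The inequality uses $(1-z)^t\ge e^{-zt}(1-tz^2)\ge e^{-zt}-z$ for $z\in[0,1]$. If both events occur, her rank exceeds $t$. Therefore
\[
\Pr_v[\sigma^1_v(T)>t]\ge e^{-\beta-\gamma t/M}-\zeta(1+\beta)-(\gamma+1)/M .
\]
Now let $T$ be the lottery of a committee $T'$ of size $Nk$, and write $\bar\beta=\E\beta$, so that $\E\gamma=1-\bar\beta$. By Jensen's inequality and Theorem~\ref{thm:lift}(iii), the fraction of voters whose rank under $T'$ exceeds $t$ is at least $e^{-\bar\beta-(1-\bar\beta)t/M}-3\zeta-2/M$. Summing over $0\le t<\ell$, the average score of $T'$ is at least
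\[
M\left(\int_0^\Lambda e^{-z}e^{\bar\beta(z-1)}\,dz-3\Lambda\zeta-\frac{2\Lambda}{M}\right).
\]
Since $e^{\bar\beta(z-1)}\ge1+\bar\beta(z-1)$, the integral is at least $1-e^{-\Lambda}-\bar\beta\Lambda e^{-\Lambda}\ge1-\eps/4$. So the average score is at least $(1-3\eps/4)M\ge(1-\eps)(A+M)$.
\end{proof}

\section{Approximation using Local Search}\label{sec:local}

We now turn to the plane. The key fact is that any two committees can be mixed in pieces of constant size, in such a way that each voter depends on only one piece.

\subsection{Mixing Two Committees}

Write $S\succeq_v^rT$ if $\sigma_v^j(S)\le\sigma_v^j(T)$ for all $j\le r$. Equivalently, $\min(r,|S\cap D|)\ge\min(r,|T\cap D|)$ for every prefix $D$ of $v$.

\begin{theorem}\label{thm:mix}
For every $r\ge1$ and $\eta\in(0,1)$ there is an integer $b_0(r,\eta)=O(r^5/\eta^2)$ with the following property. Let $T\ne X$ be committees in a $2$-Euclidean election. Then there are $q\le2(|T|+|X|)$ \emph{swaps} $(O_i,I_i)$, and an index $i(v)\in[q]$ for each voter $v$, such that:
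\begin{enumerate}
\item[(i)] the sets $O_i$ are disjoint subsets of $T\setminus X$, the sets $I_i$ have union $X\setminus T$, and $|O_i|+|I_i|\le b_0$;
\item[(ii)] $\sum_i(|I_i|-|O_i|)\le|X|-|T|+\eta(|T|+|X|)$;
\item[(iii)] for every $J\subseteq[q]$, the committee $T_J=\big(T\setminus\bigcup_{i\in J}O_i\big)\cup\bigcup_{i\in J}I_i$ satisfies $T_J\succeq_v^rX$ if $i(v)\in J$, and $T_J\succeq_v^rT$ if $i(v)\notin J$.
\end{enumerate}
\end{theorem}

Let $P$ be the symmetric difference of $T$ and $X$, and let $R=r+1$. If $|P|\le R$, the single swap $(T\setminus X,X\setminus T)$ proves the theorem. So we assume $|P|>R$.

Since no voter has ties, we may perturb the candidates into general position. In particular, distinct pairs have distinct bisectors, and no candidate lies on a bisector. Call a point of the plane \emph{generic} if it lies on no bisector. Let $H$ be the adjacency graph of the order-$R$ Voronoi diagram of $P$. Its vertices are the $R$-subsets of $P$ that occur as the $R$ nearest neighbors of a generic point. Two vertices are adjacent if their cells share an edge, and then they have $r$ points in common. The graph $H$ is planar and has $O(R|P|)$ vertices~\cite{Lee82}. Let $S_v$ be the vertex formed by the $R$ points of $P$ nearest to the voter $v$.

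\begin{lemma}\label{lem:conn}
(a) For each $c\in P$, the vertices of $H$ that contain $c$ induce a nonempty connected subgraph.

(b) Let $D$ be a prefix of $v$ with $|D\cap P|\ge R$. The vertices of $H$ contained in $D$ induce a connected subgraph, they include $S_v$, and their union is $D\cap P$.
\end{lemma}

\begin{proof}
We move a point along segments between generic points. After shifting the starting point slightly, we may assume that the segment crosses one bisector at a time. The $R$ nearest neighbors then trace a walk in $H$.

When the point moves straight toward $c$, the set of candidates closer than $c$ can only shrink, by the triangle inequality. So every vertex containing $c$ is joined, through vertices containing $c$, to the vertex whose cell contains the point $c$. This proves (a).

For (b), clearly $S_v\subseteq D$. Let $S\subseteq D$ be a vertex, and move from its cell to $v$. Every point of $S$ is closer than every point of $P\setminus D$ at both ends of the segment, and hence all along it. So the $R$ nearest neighbors stay inside $D$, which proves connectivity.

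Finally, let $c\in(D\cap P)\setminus S_v$, and move from $v$ to $c$. The set of points of $P$ closer than $c$ starts as a subset of $D$ of size at least $R$. It loses one point at a time until it is empty. When it has exactly $r$ points, these points and $c$ form a vertex contained in $D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
We use Frederickson's division~\cite{Fre87}. For every $t$ above an absolute constant, the vertices of a planar graph on $\nu$ vertices can be covered by \emph{regions} of at most $t$ vertices each, so that every edge lies within a region and the following holds. Call a vertex a \emph{boundary} vertex if it lies in more than one region. Then the number of boundary vertices, summed over the regions, is $O(\nu/\sqrt t)$.

Apply this to $H$. Let $Q_i\subseteq P$ be the union of the vertices of the $i$-th region. The sets $Q_i$ are nonempty, they cover $P$, and $|Q_i|\le Rt$. Let $B$ be the set of points that lie in more than one $Q_i$.

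Suppose that $c\in Q_i\cap B$. By Lemma~\ref{lem:conn}(a), a path of vertices containing $c$ leads from region $i$ to another region. Such a path contains a boundary vertex of region $i$. Hence
\[
\sum_i|Q_i\cap B|\le R\cdot O(R|P|/\sqrt t)\le\eta|P|
\]
for a suitable $t=O(R^4/\eta^2)$. In particular, the number of regions is at most $\sum_i|Q_i|\le2|P|$. Put $b_0=Rt$, $O_i=(T\cap Q_i)\setminus B$ and $I_i=X\cap Q_i$. Part (i) is immediate. Part (ii) follows from
\[
\sum_i|I_i|\le|X\setminus T|+\sum_i|Q_i\cap B\cap X|\qquad\text{and}\qquad\sum_i|O_i|=|T\setminus X|-|B\cap T| .
\]

For each vertex $S$, fix a region $i(S)$ that contains it, and let $i(v)=i(S_v)$. Given $J$, call $S$ \emph{on} if $i(S)\in J$, and \emph{off} otherwise. If $S$ is on, then $S\cap X\subseteq T_J$. If $S$ is off, then $S\cap T\subseteq T_J$, because $O_i$ is disjoint from $Q_{i(S)}$ for $i\ne i(S)$. Also $T\cap X\subseteq T_J$.

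Let $D$ be a prefix of $v$. Let $\mathcal S$ be the family of vertices contained in $D$ if $|D\cap P|\ge R$, and let $\mathcal S=\{S_v\}$ otherwise. In both cases $\mathcal S$ is connected, contains $S_v$, and covers $D\cap P$. There are three cases.
\begin{itemize}
\item All of $\mathcal S$ is on. Then $i(v)\in J$ and $X\cap D\subseteq T_J$.
\item All of $\mathcal S$ is off. Then $i(v)\notin J$ and $T\cap D\subseteq T_J$.
\item Some vertex of $\mathcal S$ that is on is adjacent to one that is off. Each of their $r$ common points lies in $X$ or in $T$, and hence in $T_J$. So $|T_J\cap D|\ge r$.
\end{itemize}
In each case, $D$ satisfies the inequality required by (iii).
\end{proof}

Let $F$ be a rule of depth $r$. Let $g_i$ be the total change in $f_v$, from $T$ to $X$, over the voters with $i(v)=i$. Let $d_i=|I_i|-|O_i|$. Then $\sum_ig_i=F(X)-F(T)$, and Theorem~\ref{thm:mix} gives, for every $J$,
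\begin{equation}\label{eq:linear}
F(T_J)\ge F(T)+\sum_{i\in J}g_i,\qquad|T_J|\le|T|+\sum_{i\in J}d_i .
\end{equation}
Next we group the swaps so that no group enlarges the committee. Put $b(r,\eps)=2b_0(r,\eps/2)^2$.

\begin{lemma}\label{lem:balanced}
In a $2$-Euclidean election, let $|T|=k$ and $|X|\le(1-\eps)k$. For every $r$ there are committees $T_1,\dots,T_q$, with $q\le4k$, such that:
\begin{enumerate}
\item[(i)] $|T_i|\le k$, and $T_i$ differs from $T$ in at most $b(r,\eps)$ candidates;
\item[(ii)] the sets $T\setminus T_i$ are disjoint subsets of $T\setminus X$, and the sets $T_i\setminus T$ cover $X\setminus T$;
\item[(iii)] $\sum_i(F(T_i)-F(T))\ge F(X)-F(T)$ for every rule $F$ of depth $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:mix} with $\eta=\eps/2$. Then $\sum_id_i\le0$ and $|d_i|\le b_0$. By~\eqref{eq:linear}, it suffices to partition the swaps into groups $J$ with $|J|\le2b_0$ and $\sum_{i\in J}d_i\le0$, and to take the committees $T_J$.

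Add dummy terms equal to $1$ until the sum is zero. If there are at most $2b_0$ terms, they form one group. Otherwise order them by taking a nonnegative term whenever the partial sum is at most zero, and a negative term whenever it is positive. All partial sums lie in $\{1-b_0,\dots,b_0\}$, so two of the first $2b_0+1$ coincide. This gives a block of at most $2b_0$ terms with sum zero. Remove it and repeat. At the end, delete the dummies.
\end{proof}

\subsection{Rules of Bounded Depth}

\emph{Local search with radius $b$} starts from any committee of size $k$. In each round it replaces the current committee $T$ by a best committee $T'$ of size $k$ with $|T\setminus T'|\le b$. A round takes $m^{O(b)}$ evaluations of the objective. Let $\OPT_k$ be the largest value of $F$ on committees of size $k$.

\begin{theorem}\label{thm:depth}
Fix $r\ge1$ and $\eps\in(0,1)$. Given a $2$-Euclidean election, a rule $F$ of depth $r$, and $k$, one can compute in polynomial time a committee $T$ of size $k$ such that
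\begin{enumerate}
\item[(a)] $F(T)\ge F(X)$ for every committee $X$ of size at most $(1-\eps)k$, and
\item[(b)] $F(T)\ge(1-\eps)\OPT_k+\eps\,\OPT_{\lfloor k/2\rfloor}$.
\end{enumerate}
In particular, maximizing $F$ has a PTAS when $F$ is nonnegative.
\end{theorem}

\begin{proof}
Let $\eps'=\eps/8$ and $b_0=b_0(r,1/6)$. If $k<b_0/\eps'$, find an optimal committee by enumeration. Otherwise scale $F$ to be integral, and run local search with radius $b(r,\eps')$.

Let $|X|\le(1-\eps')k$, and suppose that the current committee has $F(T)<F(X)$. By Lemma~\ref{lem:balanced}, some $T_i$ gains at least $(F(X)-F(T))/(4k)$. Padding $T_i$ to size $k$ does not lower its value. So each round multiplies the integer gap $F(X)-F(T)$ by at most $1-1/(4k)$, as long as the gap is positive. After polynomially many rounds, $F(T)\ge F(X)$ for all such $X$. This proves (a).

For (b), it remains to exhibit a committee of size at most $(1-\eps')k$ with the stated value. Let $Y$ and $Z$ be optimal committees of sizes $k$ and $\lfloor k/2\rfloor$. Apply Theorem~\ref{thm:mix} with $\eta=1/6$ to obtain swaps from $Y$ toward $Z$. Then $\sum_id_i\le-k/4$ and $\sum_ig_i=F(Z)-F(Y)$.

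Consider maximizing $\sum_iz_ig_i$ over $z\in[0,1]^q$ subject to $\sum_iz_id_i\le-2\eps'k$. The constant vector $z_i=\eps$ is feasible. An optimal vertex has at most one fractional coordinate, and we round it in the direction that does not lower the objective. By~\eqref{eq:linear}, the resulting set $J$ satisfies
\[
|Y_J|\le k-2\eps'k+b_0\le(1-\eps')k,\qquad F(Y_J)\ge F(Y)+\eps\,(F(Z)-F(Y)).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:borda}
Fix $r\ge1$ and $\eps\in(0,1)$. In a $2$-Euclidean election, each of the following can be computed in polynomial time:
\begin{enumerate}
\item[(i)] a committee of size at most $(1+\eps)k$ whose average $r$-Borda score is at most the optimum for size $k$;
\item[(ii)] a committee of size at most $(1+\eps)k$ whose minimax $r$-Borda score is at most the optimum for size $k$;
\item[(iii)] a committee of size $k$ whose average $r$-Borda score exceeds the optimum by at most $\eps\,\Rand_r(k)$.
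\end{enumerate}
\end{corollary}

\begin{proof}
For (i) and (ii), let $k'=\lfloor(1+\eps)k\rfloor$. We may assume that $k\ge2/\eps$ and $k'\le m$, since otherwise we can enumerate or take all candidates. Then $k\le(1-\eps/3)k'$, so Theorem~\ref{thm:depth}(a) applies with size $k'$ and accuracy $\eps/3$. For (i), let $F$ be the negated total score. For (ii), try each threshold $\sigma\le r(m+1)$, and let $F$ count the voters whose score is at most $\sigma$.

For (iii), apply Theorem~\ref{thm:depth}(b) with accuracy $\eps/2$ to the negated total score. Some committee of size $\lfloor k/2\rfloor$ has average score at most $\Rand_r(\lfloor k/2\rfloor)\le2\,\Rand_r(k)$.
\end{proof}

For $r=1$, part (ii) is the planar bicriteria result of~\cite{SSX22}. Part (iii) is the planar counterpart of Theorem~\ref{thm:borda}.

\section{Approximation for General OWA Rules}\label{sec:owa}

Rules such as PAV have unbounded depth, so Theorem~\ref{thm:depth} would need swaps of unbounded size. We run local search on a modified objective instead, in the spirit of non-oblivious local search~\cite{FW14}. Once its corner is smoothed, a deep term $\min(r,|T\cap D|)$ is nearly linear on the scale of one swap, and it needs no geometry. Shallow terms are handled by Lemma~\ref{lem:balanced}. Terms of intermediate depth are dropped.

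\begin{theorem}\label{thm:owa}
In $2$-Euclidean elections, there is a PTAS for finding a committee of size $k$ that maximizes an OWA objective with non-increasing weights. The weights and the utilities are part of the input.
\end{theorem}

\begin{proof}
Let $\eps<1/8$ and $\OPT=\OPT_k$. We may assume $k\ge1/\eps$. By~\eqref{eq:owa}, $F$ is a nonnegative combination of polynomially many terms $\min(r,|T\cap D|)$, where $D$ is a prefix. We call $r$ the depth of the term.

Let $X$ be a best committee of size $\lfloor(1-\eps)k\rfloor$. A random subset of this size of an optimal committee keeps each member with probability at least $1-2\eps$. In expectation it keeps at least this fraction of each term. Hence $F(X)\ge(1-2\eps)\OPT$.

\medskip\noindent\textbf{The modified objective.}
Let $r_0=1$ and $r_{j+1}=\lceil b(r_j,\eps)/\eps^2\rceil$. For some $j<\lceil1/\eps\rceil$, the terms with depth in $(r_j,r_{j+1}]$ contribute at most $\eps F(X)$ to $F(X)$. The algorithm tries all $j<\lceil1/\eps\rceil$ and keeps the result with the best value of $F$. So fix such a $j$, and put $b=b(r_j,\eps)$, which is bounded in terms of $\eps$ alone.

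Define $G$ from $F$ as follows. Keep the terms of depth at most $r_j$, and drop those with depth in $(r_j,r_{j+1}]$. In each term of depth $r>r_{j+1}$, replace $\min(r,t)$ by
\[
\psi(t)=\frac1h\sum_{r'=r-h+1}^{r}\min(r',t),\qquad\text{where } h=\lceil\eps r\rceil\ge b/\eps .
\]
The function $\psi$ is concave and non-decreasing, and $(1-\eps)\min(r,t)\le\psi(t)\le\min(r,t)$. Therefore $G$ is monotone, $0\le G\le F$, and $G(X)\ge(1-\eps)^2F(X)\ge(1-4\eps)\OPT$. We run local search on $G$ with radius $b$ for $\lceil4k\ln(1/\eps)\rceil$ rounds.

\medskip\noindent\textbf{Deep terms.}
Let $T$ be the current committee, and take $T_1,\dots,T_q$ from Lemma~\ref{lem:balanced} with depth $r_j$. Consider a term with prefix $D$ and depth $r>r_{j+1}$. Let $t=|T\cap D|$ and $x=\min(r,|X\cap D|)$, so that $\psi(x)=\psi(|X\cap D|)$. We claim that
\begin{equation}\label{eq:deep}
\sum_i\big(\psi(|T_i\cap D|)-\psi(t)\big)\ \ge\ \psi(x)-\psi(t)-\eps\big(x+2\min(r,t)\big).
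\end{equation}
If $t\ge r+b$, then the left side is zero and $\psi(x)\le\psi(t)$. So assume $t<r+b\le2r$, which gives $t\le2\min(r,t)$.

Choose $X_D\subseteq X\cap D$ of size $x$, and assign each point of $X_D\setminus T$ to one $T_i$ that contains it. Let $\delta_i$ be the number of points assigned to $T_i$ minus $|(T\setminus T_i)\cap D|$. By Lemma~\ref{lem:balanced}(i) and (ii),
\[
|T_i\cap D|\ge t+\delta_i\ge0,\qquad|\delta_i|\le b,\qquad\sum_i\delta_i\ge x-t,\qquad\sum_i|\delta_i|\le x+t .
\]
Let $\lambda=\psi(t+1)-\psi(t)\ge0$. Consecutive increments of $\psi$ differ by at most $1/h$, so
\[
\psi(t+\delta_i)-\psi(t)\ge\lambda\delta_i-|\delta_i|\,b/h\ge\lambda\delta_i-\eps|\delta_i| .
\]
The left side of~\eqref{eq:deep} is therefore at least $\lambda(x-t)-\eps(x+t)$. By concavity, $\lambda(x-t)\ge\psi(x)-\psi(t)$. This proves the claim.

\medskip\noindent\textbf{Progress.}
The terms of depth at most $r_j$ form a rule of depth $r_j$, so Lemma~\ref{lem:balanced}(iii) applies to them. Adding~\eqref{eq:deep} for all deep terms, with their coefficients, gives
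\[
\sum_i(G(T_i)-G(T))\ge G(X)-G(T)-\eps\big(F(X)+2F(T)\big)\ge(1-7\eps)\OPT-G(T).
\]
As long as the right side is positive, each round multiplies it by at most $1-1/(4k)$. At the end, $F(T)\ge G(T)\ge(1-8\eps)\OPT$.
\end{proof}

\section{Concluding Remarks}

For every concave Thiele rule, the approximation threshold of Euclidean elections with individual approval radii is now known in every dimension. Unless $\mathrm{P}=\mathrm{NP}$, it is $1$ for $d\le2$ and $\alpha_\varphi$ for $d\ge3$. The additive approximability of the utilitarian $1$-Borda score changes at the same place.

Several questions remain. Theorem~\ref{thm:lift} covers a constant number of top positions, and it controls the size of the committee only in expectation. A version with exact size would transfer the hardness of unrestricted instances without any need to check soundness against lotteries. In the plane, Corollary~\ref{cor:borda} requires constant $r$, and the swap radius in Theorem~\ref{thm:owa} is doubly exponential in $1/\eps$. We do not know whether either restriction is necessary. Finally, our three-dimensional instances use coordinates of high precision. It would be interesting to know how much of the hardness survives when the positions are slightly perturbed.

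\appendix
\section{Proof of Lemma~\ref{lem:source}}\label{app:source}

An instance of \textsc{Label Cover} consists of a biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. A labeling of $U$ by $\Sigma$ and of $W$ by $\Gamma$ satisfies the edge $e=uw$ if $\pi_e$ sends the label of $u$ to the label of $w$. For every $\delta>0$ there are constant alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where at most a $\delta$ fraction can~\cite{ALMSS98,Raz98,Fei98}.

Choose integers $h\ge\max(2,r,2sr^2/\zeta)$ and $\Lambda\ge2sh/\zeta$, and let $\delta=\zeta/(sh^2\Lambda^2)$.

\paragraph{Construction.}
The candidates are the triples $(j,u,a)\in[h]\times U\times\Sigma$, and $k=h|U|$. There is one voter for each choice of the following: a vertex $w\in W$; edges $e_1=u_1w,\dots,e_h=u_hw$, with repetitions allowed; and a map $S$ from $\Gamma$ to the $r$-subsets of $[h]$. She approves the candidates $(j,u_j,a)$ with $j\in S(\pi_{e_j}(a))$.

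The construction has polynomial size, with $A=|\Sigma|$ and $\ell_0=h|\Sigma|$. By biregularity, a random voter approves a given candidate with probability $r/(h|U|)=r/k$.

\paragraph{The Yes case.}
Take a labeling that satisfies all edges. Elect $(j,u,a)$ whenever $a$ is the label of $u$. This committee has size $k$. If $b$ is the label of a voter's vertex $w$, she approves exactly one member for each $j\in S(b)$, and so $r$ members in total.

\paragraph{The No case.}
Let $|T|=\beta k$ and $T_{j,u}=\{a:(j,u,a)\in T\}$. For a random voter, let $Z=\sum_j|T_{j,u_j}|$, so that $\E Z=h\beta$. Call the tuple $(w,e_1,\dots,e_h)$ \emph{bad} if the sets $\pi_{e_j}(T_{j,u_j})$, $j\in[h]$, are not pairwise disjoint.

Fix $j\ne j'$. Label each $u$ by a random element of $T_{j,u}$. Label each $w$ by choosing a random edge $e'=u'w$ and projecting a random element of $T_{j',u'}$. Use arbitrary labels where these sets are empty. This labeling satisfies at most a $\delta$ fraction of the edges. So the probability that $T_{j,u_j}$ and $T_{j',u_{j'}}$ both have size at most $\Lambda$ and have intersecting projections is at most $\Lambda^2\delta$. By Markov's inequality and a union bound,
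\[
\Pr[\text{bad}]\le h\beta/\Lambda+h^2\Lambda^2\delta .
\]

Condition on a tuple that is not bad. Then $|T\cap A_v|=\sum_{b\in\Gamma}n_bY_b$, where the $n_b$ are nonnegative integers with sum $Z$, and the $Y_b$ are independent Bernoulli variables of mean $r/h$. Replacing $n_bY_b$ by a sum of $n_b$ independent copies of $Y_b$ cannot decrease the expectation of a concave function, since this sum is the average of $n_b$ copies of $n_bY_b$. After all replacements we have a binomial variable with parameters $Z$ and $r/h$. By Le Cam's inequality, it is within total variation distance $Z(r/h)^2$ of $\Poi(Zr/h)$.

Averaging over the tuples and using the concavity of $P_t$, we get for $t\le s$
\[
\E_v\min(t,|T\cap A_v|)\le P_t(r\beta)+s\left(\frac{r^2\beta}{h}+\frac{h\beta}{\Lambda}+h^2\Lambda^2\delta\right)\le P_t(r\beta)+\zeta(1+\beta).
\]
This proves the lemma.\qed

\end{document}
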